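\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\title{A Dimension-Free Linear Rate for Resolvents of Separable Functions
in $r$-Convex and $q$-Concave Banach Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Each step of the Chambolle-Pock algorithm in a Banach space $X$ requires a generalized resolvent
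$(\tau\partial f+J_X)^{-1}$, for which formulas exist only in special cases.
We show how to compute it for every separable convex $f$ and every lattice norm that is
$r$-convex and $q$-concave with constants one, $1<r\le2\le q<\infty$.
A reweighting iteration with one evaluation of the duality mapping $J_X$ per step converges in
objective value at the linear rate $1-1/\kappa$, where $\kappa=(q-1)/(r-1)$, in every finite dimension.
The same rate holds in infinite-dimensional function spaces if the initial guess majorizes the solution.
Conversely, for large $\kappa$ and small relative error $\varepsilon$, every deterministic method that
accesses the norm only through $J_X$ needs $\Omega(\kappa\log(1/\varepsilon)/\log\kappa)$ evaluations
in the worst case. For $q=2$ and finite dimension we obtain a dual averaging form of the
Chambolle-Pock algorithm which has the usual convergence rates and uses only the operator, its adjoint,
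duality mappings and scalar proximal maps.
\end{abstract}

\section{Introduction}
Given a bounded linear operator $T:X\to Y$ between real Banach spaces and proper, convex,
lower semicontinuous functions $f$ and $g$, consider the problem
\[
\min_{x\in X}\ f(x)+g(Tx) \qquad \mathbf{(P)}
\]
and its saddle-point form
\[
\min_{x\in X}\max_{p\in Y^*}\ \cL(x,p),\qquad
\cL(x,p):=f(x)+\langle Tx,p\rangle-g^*(p). \qquad \mathbf{(S)}
\]
Tikhonov regularization of a linear inverse problem has this form, and so has each step of a
regularized Newton method. Hohage and Homann \cite{HH} carried the algorithm of Chambolle and Pock
\cite{CP11} over to smooth spaces $X$ and $Y^*$ with modulus of convexity of power type $2$.
In terms of the duality mapping $J_X=\partial\frac12\|\cdot\|_X^2$, their method CP-BS is
\begin{align*}
p_{k+1}&=(\sigma_k\partial g^*+J_{Y^*})^{-1}\big(J_{Y^*}(p_k)+\sigma_kT\hat x_k\big),\\
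x_{k+1}&=(\tau_k\partial f+J_X)^{-1}\big(J_X(x_k)-\tau_kT^*p_{k+1}\big),\\
\hat x_{k+1}&=x_{k+1}+\theta_k(x_{k+1}-x_k).
\end{align*}
Their experiments show that a norm adapted to the problem can save many iterations.
The price is the generalized resolvent
\begin{equation}\label{eq:resolvent}
(\tau\partial f+J_X)^{-1}(c)=\argmin_{x\in X}\Big(\tfrac12\|x\|_X^2+\tau f(x)-\langle x,c\rangle\Big).
\end{equation}
The formulas given for it in \cite{HH} presuppose that $J_X^{-1}$ is known. As noted there, even
$f=\frac12\|\cdot\|_Z^2$ leads to a nonlinear system once $Z\ne X$. Later Bregman versions of the
algorithm \cite{CP16,MBR} are formulated in terms of the same kind of subproblem. In variable exponent
spaces the difficulty has been avoided by replacing the norm with a separable modular \cite{LCE}.

General methods do not remove this obstacle. Outside Hilbert spaces, the dimension-free complexity bounds for
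gradient methods are in general polynomial in $1/\varepsilon$, and these methods themselves invert a duality
mapping at every step \cite{NN,Bredies,SKHK}. Cutting plane methods converge linearly, but need of order
$n\log(1/\varepsilon)$ steps in dimension $n$ \cite{NY}. Linear rates based on relative smoothness
\cite{LFN} require a comparable reference function whose resolvent is already available.

We determine, up to a logarithmic factor, how many evaluations of $J_X$ are needed for
\eqref{eq:resolvent} when $f$ is separable and the norm is $r$-convex and $q$-concave in the lattice
sense, with constants one. Such norms include arbitrarily nested and overlapping mixed norms, variable
exponent norms and the wavelet norms of Sobolev spaces, provided their exponents lie in $[r,q]$.
Let $1<r\le2\le q<\infty$ and $\kappa=(q-1)/(r-1)$.
\begin{itemize}
\item A reweighting iteration has objective error $O((1-1/\kappa)^k)$ after $k$ evaluations of $J_X$
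(Theorem \ref{thm:main}). The rate does not depend on the dimension, on weights in the norm, or on $f$,
which may be nonsmooth and take the value $+\infty$. Powers of further norms of the same kind, with
exponents in $[r,q]$, may be added to $f$. For separable $f$ the rate persists in infinite-dimensional
function spaces if the initial guess majorizes the solution (Theorem \ref{thm:function}).
\item If the unit vectors of $\Rset^n$ have norm one, $\lceil\kappa\log(4\varepsilon^{-1}\log n)\rceil$
evaluations give $J_X^{-1}(c)$ with relative objective error $\varepsilon$
(Corollary \ref{cor:inverse}). For large $\kappa$ and $\varepsilon$ below a fixed negative power of $\kappa$,
every deterministic method needs $\Omega(\kappa\log(1/\varepsilon)/\log\kappa)$ evaluations in some dimension
$n\le1/\varepsilon$ (Theorem \ref{thm:lower}). In particular, no such method achieves an acceleration to
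$\sqrt\kappa$.
\item Let $X$ and $Y^*$ be finite-dimensional lattices of this kind with $q=2$, let $f$ and $g^*$ have the
above form, and let a bound on a saddle point be known. Then a dual averaging form of CP-BS attains the rate
$O(1/N)$, and under strong convexity the rate $O(1/N^2)$ or a linear rate, with a logarithmic number of
reweighting steps per iteration (Theorem \ref{thm:cp}).
\end{itemize}

For $q=2$ the iteration is the classical iteratively reweighted least squares method, see
\cite{BJMO,CS,DDFG}. What is new, to our knowledge, is its global dimension-free linear rate for all these
norms, together with the lower bound. For non-separable $f$, such as the indicator function of an affine
subspace, we make no claim. The global bounds for that case in \cite{AKPS,KMS} depend polynomially on the
dimension. Linearly convergent multiplicative iterations are known for particular problems, such as Lewis
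weights \cite{CohenPeng} and Fisher markets with CES utilities \cite{CCT}. Our Lyapunov function extends the
Kullback-Leibler potential used in \cite{CT,CCT} to arbitrary separable convex terms.

The lower bound uses the resisting oracle of Nemirovski and Yudin \cite{NY} and a local smoothing in the
spirit of \cite{GN}, here by a Calder\'on product (cf.\ \cite{Pisier}). Failure of acceleration was shown for
relatively smooth functions in \cite{DTAB} and, as we recall it, for functions smooth relative to the entropy
in \cite{AO}. Neither result is used below.

Section \ref{sec:prelim} collects the facts on lattice norms that we need. Section \ref{sec:alg} contains the
algorithms and their convergence proofs, Section \ref{sec:lower} the lower bound, and Section \ref{sec:ex}
some examples.

\section{Preliminaries}\label{sec:prelim}
Products, powers, absolute values and inequalities of vectors are taken componentwise.
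We write $e_i$ for the unit vectors, $\one_S$ for the indicator vector of an index set $S$, and $\one$ for the
vector of ones. The class of proper, convex, lower semicontinuous functions on $\Rset$ is denoted by
$\Gamma(\Rset)$.

\paragraph*{Lattice norms}
A norm is a \emph{lattice norm} if $|u|\le|x|$ implies $\|u\|\le\|x\|$. For $1\le r\le q<\infty$ we say that
it is \emph{of class $(r,q)$} if for all $x,u$
\begin{equation}\label{eq:class}
\big\|(|x|^r+|u|^r)^{1/r}\big\|^r\le\|x\|^r+\|u\|^r,\qquad
\big\|(|x|^q+|u|^q)^{1/q}\big\|^q\ge\|x\|^q+\|u\|^q.
\end{equation}
This is $r$-convexity and $q$-concavity with constants one in the sense of \cite[1.d]{LT}.
(In \cite{HH} the term $r$-convex refers instead to the modulus of convexity.)
Every superreflexive Banach lattice has an equivalent norm of class $(r,q)$ for some $1<r\le2\le q<\infty$
\cite[1.d.8 and 1.f]{LT}. Our assumption, however, concerns the norm whose duality mapping is evaluated.

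It is convenient to allow functionals that are not homogeneous. Let $\cR(r,q)$ be the set of continuous,
coercive functions $R:\Rset^n\to[0,\infty)$ such that $|u|\le|x|$ implies $R(u)\le R(x)$ and
\[
u\mapsto R(u^{1/r})\ \text{ is convex},\qquad u\mapsto R(u^{1/q})\ \text{ is concave}
\qquad\text{on }[0,\infty)^n.
\]
These functions are convex. The set $\cR(r,q)$ is closed under sums, positive multiples and restriction to
coordinate subspaces, and it grows with the interval $[r,q]$. It contains $\|\cdot\|^s$ for every norm of class
$(r,q)$ and every $s\in[r,q]$.

\paragraph*{Duality mapping}
One gradient of $R$ yields a separable minorant and a separable majorant. For norms this is the standard
change of density.

\begin{lemma}\label{lem:models}
Let $R\in\cR(r,q)$ and $t\in(0,\infty)^n$. Then $R$ is differentiable at $t$, the gradient $\rho=\nabla R(t)$
has positive components, and for all $x\in\Rset^n$
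\begin{equation}\label{eq:models}
\frac1r\sum_i\rho_it_i\Big(\frac{|x_i|^r}{t_i^r}-1\Big)\ \le\ R(x)-R(t)\ \le\
\frac1q\sum_i\rho_it_i\Big(\frac{|x_i|^q}{t_i^q}-1\Big).
\end{equation}
If $r>1$, then $R$ is differentiable on all of $\Rset^n$.
\end{lemma}
\begin{proof}
A subgradient of $R(u^{1/r})$ at $t^r$ and a supergradient of $R(u^{1/q})$ at $t^q$ give a minorant and a
majorant of $R$ which are smooth near $t$ and touch at $t$. Hence they have a common gradient $\rho$ there,
which is the gradient of $R$, and \eqref{eq:models} follows. If $\rho_i\le0$, the majorant would keep $R$
bounded on the ray $t+se_i$, $s\ge0$, contrary to coercivity.
Finally, $u\mapsto R(\max\{u,0\}^{1/r})$ is convex on $\Rset^n$ and hence locally Lipschitz.
A perturbation $h$ of the zero components of a point therefore changes $R$ by $O(\|h\|^r)$.
To the other components we apply the first assertion.
\end{proof}

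\paragraph*{Strong convexity}
We call $H$ \emph{$\mu$-strongly convex} if $s\mapsto H(x+su)-\frac\mu2s^2\|u\|^2$ is convex for all $x,u$.
The usual argument for $l^r$ (see \cite{BCL}) shows that norms of class $(r,2)$ with $r>1$ are admissible in
CP-BS.

\begin{lemma}\label{lem:strong}
If $\|\cdot\|$ is of class $(r,2)$, then $\frac12\|\cdot\|^2$ is $(r-1)$-strongly convex.
\end{lemma}
\begin{proof}
We use the two-point inequality
$(a^2+(r-1)b^2)^{1/2}\le(\frac12|a+b|^r+\frac12|a-b|^r)^{1/r}$, valid for real $a,b$ and $1\le r\le2$
\cite{BCL}. Together with \eqref{eq:class} it gives
\[
\|x\|^2+(r-1)\|u\|^2\le\big\|(x^2+(r-1)u^2)^{1/2}\big\|^2
\le\Big(\frac{\|x+u\|^r+\|x-u\|^r}{2}\Big)^{2/r}\le\frac{\|x+u\|^2+\|x-u\|^2}{2}.
\]
This is the midpoint form of the assertion.
\end{proof}

\section{Algorithms and convergence results}\label{sec:alg}
Let $1\le r\le q<\infty$ with $q>1$. We minimize
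\begin{equation}\label{eq:G}
G(x):=R(x)+\sum_{i=1}^n\varphi_i(x_i),\qquad R\in\cR(r,q),\quad\varphi_i\in\Gamma(\Rset).
\end{equation}
The resolvent \eqref{eq:resolvent} of $f(x)=\sum_if_i(x_i)$ is the case $R=\frac12\|\cdot\|_X^2$,
$\varphi_i(s)=\tau f_i(s)-c_is$. If $r>1$, a minimizer exists, since $R$ grows superlinearly by
\eqref{eq:models}.

\begin{algo}[reweighting]\label{alg:rw}
Let $I$ be the set of indices $i$ for which $0$ does not minimize $\varphi_i$. Choose $x^0$ with $x_i^0\ne0$
for $i\in I$. Set the components outside $I$ to zero in all iterates, including $x^0$. For $i\in I$ compute
\begin{equation}\label{eq:rw}
w_i^k:=\frac{|\partial_iR(x^k)|}{|x_i^k|^{q-1}},\qquad
x_i^{k+1}:=\argmin_{s\in\Rset}\Big(\frac{w_i^k}{q}|s|^q+\varphi_i(s)\Big).
\end{equation}
\end{algo}
\noindent
The algorithm does not use $r$. For $q=2$ the update is an ordinary scalar proximal map.

\begin{theorem}\label{thm:main}
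Let $\bar x$ minimize \eqref{eq:G} and put $\lambda:=\frac{q-r}{q-1}$. Algorithm \ref{alg:rw} is well defined.
If $|x^0|\ge|\bar x|$, then
\begin{equation}\label{eq:rate}
G(x^k)-G(\bar x)\le\min\Big\{\lambda^k,\frac{q-1}{k}\Big\}\,R(x^0),\qquad k\ge1.
\end{equation}
For any other initial guess, $G(x^k)-G(\bar x)\le C\lambda^{k-1}$ with a finite constant $C$ independent of $k$.
\end{theorem}

If $\|\bar x\|\le M$ in some lattice norm, one can take $x_i^0=M/\|e_i\|$, and then $\|x^0\|\le nM$.

The two bounds in \eqref{eq:models} are far apart when $|x_i|\gg t_i$, so comparing them does not give a
contraction of the objective error. We add a term that records progress on a logarithmic scale.
Let $\varphi\in\Gamma(\Rset)$ and let $\bar s\ge0$ be a point at which $\varphi$ is finite.
Let $\varphi'$ be the right derivative, taken as $-\infty$ to the left of the domain and $+\infty$ to the right
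of it. Then $\beta:=\max\{0,-\varphi'\}$ is nonincreasing. Define
\begin{equation}\label{eq:Psi}
\Psi(t):=\bar s\int_t^{\bar s}\frac{\beta(s)}{s}\,ds,\qquad t>0,
\end{equation}
with $\Psi:=0$ if $\bar s=0$. Note that $\Psi(t)\le0$ for $t\ge\bar s$. We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:scalar}
Assume that $\varphi(s_0)<\varphi(0)$ for some $s_0>0$. Let $t,\rho>0$ and let $y$ minimize
$\frac1q\rho t^{1-q}|s|^q+\varphi(s)$. Then $y>0$, $\varphi(y)-\varphi(\bar s)\le\Psi(y)<\infty$, and
\begin{equation}\label{eq:scalar}
\rho t\Big(\frac{y^q}{t^q}-\frac{\bar s^r}{t^r}\Big)+\varphi(y)-\varphi(\bar s)+(q-1)\Psi(y)
\le(q-r)\Psi(t).
\end{equation}
\end{lemma}
\begin{proof}
By convexity $\varphi\ge\varphi(0)$ on $(-\infty,0]$, so $y\ge0$. Since $q>1$, the value $y=0$ would imply
$0\in\partial\varphi(0)$, which is excluded. Put $b:=\rho(y/t)^{q-1}>0$. The optimality condition
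$-b\in\partial\varphi(y)$ gives
\begin{equation}\label{eq:sub}
\rho t\,\frac{y^q}{t^q}+\varphi(y)-\varphi(\bar s)=by+\varphi(y)-\varphi(\bar s)\le b\bar s.
\end{equation}
This proves everything if $\bar s=0$, so let $\bar s>0$.

We have $\beta=-\varphi'\ge b$ to the left of $y$ and $\beta\le b$ to the right of $y$. In particular
$\Psi(y)$ is finite. If $y\le\bar s$, then $\Psi(y)\ge\int_y^{\bar s}\beta\ge\varphi(y)-\varphi(\bar s)$.
If $y>\bar s$, then $\Psi(y)\ge-\int_{\bar s}^y\beta=\varphi(y)-\varphi(\bar s)$.
The same bounds on $\beta$ show that
\[
\Psi(v)-\Psi(y)\ge b\bar s\log(y/v)\qquad\text{for all }v>0.
\]
We use this for $v=t$ and $v=\bar s$, together with $z\ge1+\log z$, and obtain
\begin{align*}
\rho t\,\frac{\bar s^r}{t^r}
&=b\bar s\Big(\frac ty\Big)^{q-r}\Big(\frac{\bar s}{y}\Big)^{r-1}
\ge b\bar s\Big(1-(q-r)\log\frac yt-(r-1)\log\frac y{\bar s}\Big)\\
&\ge b\bar s-(q-r)\Psi(t)+(q-1)\Psi(y).
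\end{align*}
Subtracting this from \eqref{eq:sub} gives \eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Setting the components outside $I$ to zero increases neither $R$ nor $G$. We may therefore delete them.
Since $R$ depends only on $|x|$, we may also reflect coordinates so that every $\varphi_i$ satisfies the
hypothesis of Lemma \ref{lem:scalar}, and replace $x^0$ by $|x^0|$. Then $\bar x\ge0$, because replacing a
negative component by zero would decrease $G$. By Lemmas \ref{lem:models} and \ref{lem:scalar}, all $w^k$ and
$x^k$ are positive.

Let $\Psi_i$ be the function \eqref{eq:Psi} for $\varphi_i$ and $\bar s=\bar x_i$. Put
\[
d_k:=G(x^k)-G(\bar x),\qquad V_k:=R(x^k)-R(\bar x)+\sum_i\Psi_i(x_i^k).
\]
Lemma \ref{lem:scalar} gives $0\le d_k\le V_k<\infty$ for $k\ge1$.
Let $t=x^k$, $y=x^{k+1}$ and $\rho=\nabla R(t)$. The upper bound of \eqref{eq:models} at $y$ and the lower bound
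at $\bar x$ yield
\[
q\big(R(y)-R(t)\big)+r\big(R(t)-R(\bar x)\big)
\le\sum_i\rho_it_i\Big(\frac{y_i^q}{t_i^q}-\frac{\bar x_i^r}{t_i^r}\Big).
\]
The left side equals $q(R(y)-R(\bar x))-(q-r)(R(t)-R(\bar x))$. Estimating the right side by
\eqref{eq:scalar}, we arrive at
\begin{equation}\label{eq:lyap}
d_{k+1}+(q-1)V_{k+1}\le(q-r)V_k,\qquad k\ge0.
\end{equation}
Hence $d_k\le\lambda^{k-1}V_1$ for every initial guess, and $d_k\le\lambda^kV_0$.
If $x^0\ge\bar x$, then $\Psi_i(x_i^0)\le0$, so $V_0\le R(x^0)$. This gives the first bound in \eqref{eq:rate}.
The point $x^{k+1}$ minimizes a majorant of $G$ that touches $G$ at $x^k$, so $d_k$ is nonincreasing.
Summing \eqref{eq:lyap} now gives $kd_k\le(q-1)R(x^0)$.
\end{proof}

\begin{remark}
For $R(x)=|x|^r/r$ with $r>1$ and $\varphi(s)=-s$ in one dimension, $\bar x=1$ and
$\log x^{k+1}=\lambda\log|x^k|$. So $\lambda$ is the exact asymptotic rate of the iterates in this example.
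If $R=\frac12\|\cdot\|^2$ with a norm of class $(r,2)$, $r>1$, then Lemma \ref{lem:strong} turns
\eqref{eq:rate} into
\[
\|x^k-\bar x\|^2\le(r-1)^{-1}(2-r)^k\|x^0\|^2 .
\]
\end{remark}

For the inverse duality mapping no bound on the solution is needed, and the dimension enters the number of
steps only through $\log\log n$.

\begin{corollary}\label{cor:inverse}
Let $\|\cdot\|$ be of class $(r,q)$ on $\Rset^n$, $1<r\le2\le q<\infty$, with duality mapping $J$.
Let $c\ne0$ and $G(x)=\frac12\|x\|^2-\langle x,c\rangle$. Put $M:=\max_i|c_i|/\|e_i\|$. Set $x_i^k=0$ if
$c_i=0$, and otherwise
\[
x_i^0=\frac{M\sign c_i}{n\|e_i\|},\qquad
x_i^{k+1}=x_i^k\Big(\frac{c_i}{J(x^k)_i}\Big)^{1/(q-1)}.
\]
Then $G(x^k)-\min G\le4(\log n)(1-1/\kappa)^k\,|\min G|$ for $k\ge1$.
\end{corollary}
\begin{proof}
This is Algorithm \ref{alg:rw} with $\varphi_i(s)=-c_is$, and $\lambda=1-1/\kappa$.
The minimizer $\bar x$ satisfies $\|\bar x\|=\|c\|_*$ and $\langle\bar x,c\rangle=\|c\|_*^2=2|\min G|$.
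From $M\le\|c\|_*\le nM$ we get $\|x^0\|\le\|\bar x\|$ and, for $i\in I$, $|\bar x_i|\le n^2|x_i^0|$.
Here $\Psi_i(t)=c_i\bar x_i\log(|\bar x_i|/t)$, so $V_0\le2(\log n)\|c\|_*^2$.
Now use $d_k\le\lambda^kV_0$.
\end{proof}

Since Lemma \ref{lem:scalar} is a pointwise statement, the argument also applies before discretization.

\begin{theorem}\label{thm:function}
Let $X$ be a K\"othe function space on a complete $\sigma$-finite measure space, with a norm of class $(r,q)$,
$1<r\le2\le q<\infty$. Let $\varphi$ be a normal convex integrand with
$\varphi(\omega,s)\ge-c(\omega)|s|-c_0(\omega)$, where $0\le c\in X^*$ and $c_0\in L^1$. Assume that
\[
G(x):=\tfrac12\|x\|^2+\int\varphi(\omega,x(\omega))\,d\omega
\]
is not identically $+\infty$. Then $G$ has a unique minimizer $\bar x$. If Algorithm \ref{alg:rw} is applied
pointwise, with $J_X(x^k)(\omega)$ in place of $\partial_iR(x^k)$ and an initial guess $x^0\in X$ such that
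$|x^0|\ge|\bar x|$, then all iterates lie in $X$ and
\[
G(x^k)-G(\bar x)\le\tfrac12(1-1/\kappa)^k\|x^0\|^2,\qquad k\ge1.
\]
\end{theorem}
\begin{proof}
A lattice of class $(r,q)$ with $1<r\le2\le q<\infty$ is uniformly convex and uniformly smooth
\cite[1.f.1]{LT}. So $X$ is reflexive, $X^*$ is a function space, and norm bounded increasing sequences
converge in $X$. The functional $G$ is coercive, strictly convex and, by Fatou's lemma, lower semicontinuous.
Thus $\bar x$ exists and is unique. We restrict to the measurable set $I$ and change signs as before.

Let $t\in X$ be positive and let $m:=tJ_X(t)/\|t\|^2$, a probability density. For bounded measurable $h\ge0$ and
$a\in\{r,q\}$, the function $\theta\mapsto\|t(1+\theta(h-1))^{1/a}\|^a/\|t\|^a$ has derivative $\int m(h-1)$ at
$\theta=0$. On $[0,1]$ it is convex for $a=r$ and concave for $a=q$. Therefore
\[
\Big(\int m\,\frac{|x|^r}{t^r}\Big)^{1/r}\le\frac{\|x\|}{\|t\|}\le\Big(\int m\,\frac{|x|^q}{t^q}\Big)^{1/q}
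\]
whenever $x/t$ is bounded. By monotone convergence this holds for all $x\in X$, and every measurable $x$ with
finite right side belongs to $X$. Squaring and using the tangents of $z^{2/r}$ and $z^{2/q}$ at $z=1$ gives
\eqref{eq:models} for $R=\frac12\|\cdot\|^2$, with integrals in place of sums. Moreover,
$w:=J_X(t)t^{1-q}$ is positive and $L^q(w)$ embeds continuously into $X$. By duality,
$\int c^{q'}w^{1-q'}<\infty$, where $q'=q/(q-1)$.

Now let $t=x^k$ and $y=x^{k+1}$. Put $v=\bar x$ if $k=0$ and $v=x^k$ otherwise. Pointwise,
\[
\tfrac1qwy^q-cy-c_0\le\tfrac1qwy^q+\varphi(\cdot,y)\le\tfrac1qwv^q+\varphi(\cdot,v).
\]
Since $0\le v\le t$, the right side is integrable by induction. Young's inequality gives $\int wy^q<\infty$.
Hence $y\in X$ and $\varphi(\cdot,y)$ is integrable. By Lemma \ref{lem:scalar} and induction, $\Psi(\cdot,y)$
lies between two integrable functions. For $k=0$ we use here that $\Psi(\cdot,x^0)\le0$.
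Integrating \eqref{eq:scalar} gives \eqref{eq:lyap} with $V_0$ replaced by $\frac12\|x^0\|^2$, and the
assertion follows.
\end{proof}

We return to $\mathbf{(S)}$. Let $X=\Rset^n$ and $Y^*=\Rset^m$ carry norms of class $(r,2)$, $1<r\le2$, and let
\begin{equation}\label{eq:fg}
f(x)=R_f(x)+\sum_if_i(x_i),\qquad g^*(p)=R_g(p)+\sum_jg_j^*(p_j),
\end{equation}
where $f_i,g_j^*\in\Gamma(\Rset)$ and each of $R_f,R_g$ is zero or in $\cR(r,2)$. Let $f$ be $\gamma$-strongly
convex and $g^*$ be $\delta$-strongly convex, $\gamma,\delta\ge0$, and let $L\ge\|T\|$ be positive.

Theorem \ref{thm:main} applies to both resolvents of CP-BS. However, CP-BS passes their errors through $J_X$ and
$J_{Y^*}$, which need not be Lipschitz continuous. This is avoided by the dual averaging form of the method,
which in the Euclidean case is due to Song, Wright and Diakonikolas \cite{SWD}.

\begin{algo}\label{alg:cp}
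Choose $\sigma,\tau,\varepsilon>0$. Let $x_{-1}=x_0=0$, $p_0=0$, $a_0=A_0=0$, and write
$\mu_k:=\frac{r-1}\tau+\gamma A_k$, $\nu_k:=\frac{r-1}\sigma+\delta A_k$. For $k\ge1$ set
\[
a_k:=\frac{\sqrt{\mu_{k-1}\nu_{k-1}}}{4L},\qquad A_k:=A_{k-1}+a_k,\qquad
\hat x_k:=x_{k-1}+\frac{a_{k-1}}{a_k}(x_{k-1}-x_{k-2}).
\]
Compute $p_k$ and then $x_k$ by minimizing, with objective error at most $\varepsilon_k:=\varepsilon/(8k^2)$,
\begin{align*}
P_k(p)&:=\frac{\|p\|_{Y^*}^2}{2\sigma}+\sum_{j=1}^ka_j\big(g^*(p)-\langle T\hat x_j,p\rangle\big),\\
H_k(x)&:=\frac{\|x\|_X^2}{2\tau}+\sum_{j=1}^ka_j\big(f(x)+\langle Tx,p_j\rangle\big).
\end{align*}
\end{algo}

\begin{theorem}\label{thm:cp}
Under these assumptions let $\tilde x_N=A_N^{-1}\sum_{k\le N}a_kx_k$ and
$\tilde p_N=A_N^{-1}\sum_{k\le N}a_kp_k$.
\begin{itemize}
\item For all $u\in\operatorname{dom}f$ and $v\in\operatorname{dom}g^*$,
\begin{equation}\label{eq:gap}
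A_N\big(\cL(\tilde x_N,v)-\cL(u,\tilde p_N)\big)+\frac{\mu_N}8\|u-x_N\|^2+\frac{\nu_N}8\|v-p_N\|^2
\le\frac{\|u\|^2}{2\tau}+\frac{\|v\|^2}{2\sigma}+\varepsilon.
\end{equation}
\item We have $A_N\ge\frac{(r-1)N}{4L\sqrt{\sigma\tau}}$. If $\gamma>0$ or $\delta>0$, then $A_N\ge cN^2$ with
$c>0$ depending only on $r,\sigma,\tau,\gamma,\delta,L$. If both are positive, then
$A_N\ge a_1\big(1+\frac{\sqrt{\gamma\delta}}{4L}\big)^{N-1}$.
\item Let $(\bar x,\bar p)$ be a saddle point and
$D\ge\frac{\|\bar x\|^2}{2\tau}+\frac{\|\bar p\|^2}{2\sigma}+\varepsilon$. Then an admissible $x_k$ is obtained by
\[
\Big\lceil\frac1{r-1}\log\Big(\frac{8k^2}{\varepsilon}\Big(\frac{13n^2D}{r-1}+A_kR_f(t)\Big)\Big)\Big\rceil
\]
steps of Algorithm \ref{alg:rw} with $q=2$, started at $t_i=5\sqrt{\tau D/(r-1)}\,/\|e_i\|_X$.
The same holds for $p_k$ with $m,\sigma,R_g,Y^*$ in place of $n,\tau,R_f,X$.
\end{itemize}
\end{theorem}
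\begin{proof}
By Lemma \ref{lem:strong}, $H_k$ is $\mu_k$-strongly convex. If $z$ is its minimizer, then
$\frac{\mu_k}2\|x_k-z\|^2\le\varepsilon_k$, where $\varepsilon_0=0$. Hence for all $x$
\[
H_k(x)\ge H_k(z)+\frac{\mu_k}2\|x-z\|^2\ge H_k(x_k)+\frac{\mu_k}4\|x-x_k\|^2-2\varepsilon_k.
\]
For this proof write $x_{N+1}:=u$ and $p_{N+1}:=v$. Taking $x=x_{k+1}$ and summing over $k=0,\dots,N$ gives
\[
\sum_{k=1}^Na_k\big(f(x_k)-f(u)+\langle T(x_k-u),p_k\rangle\big)
+\sum_{k=0}^N\frac{\mu_k}4\|x_{k+1}-x_k\|^2\le\frac{\|u\|^2}{2\tau}+\frac\varepsilon2.
\]
In the same way,
\[
\sum_{k=1}^Na_k\big(g^*(p_k)-g^*(v)+\langle T\hat x_k,v-p_k\rangle\big)
+\sum_{k=0}^N\frac{\nu_k}4\|p_{k+1}-p_k\|^2\le\frac{\|v\|^2}{2\sigma}+\frac\varepsilon2.
\]
The two leading sums add up to $\sum_ka_k(\cL(x_k,v)-\cL(u,p_k))-E$, where summation by parts gives
\begin{align*}
E:=\sum_{k=1}^Na_k\langle T(x_k-\hat x_k),v-p_k\rangle
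&=\sum_{k=1}^Na_k\langle T(x_k-x_{k-1}),p_{k+1}-p_k\rangle\\
&\le\sum_{k=1}^N\Big(\frac{\mu_{k-1}}8\|x_k-x_{k-1}\|^2+\frac{\nu_k}8\|p_{k+1}-p_k\|^2\Big).
\end{align*}
Now \eqref{eq:gap} follows by Jensen's inequality.

The first and last bounds on $A_N$ follow from $a_k\ge a_1$ and $a_k\ge\sqrt{\gamma\delta}A_{k-1}/(4L)$.
If $\gamma>0$, then $\mu_k\ge\mu_{k-1}+b\sqrt{\mu_{k-1}}$ with $b=\gamma\sqrt{\nu_0}/(4L)$.
Thus $\sqrt{\mu_k}\ge\sqrt{\mu_{k-1}}+d$ with $d=\min\{b/3,\sqrt{\mu_0}\}$, and
$\gamma A_N=\mu_N-\mu_0\ge d^2N^2$. The case $\delta>0$ is symmetric.

For the last assertion suppose that all preceding iterates are admissible. Inequality \eqref{eq:gap} with $N=k$
also holds if iteration $k$ is completed with exact minimizers. For $(u,v)=(\bar x,\bar p)$ its first term is
nonnegative, so the minimizer $z$ of $H_k$ satisfies
\[
\|z\|\le\sqrt{2\tau D}+\sqrt{8\tau D/(r-1)}\le5\sqrt{\tau D/(r-1)}.
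\]
Hence $|z|\le t$. Apply Theorem \ref{thm:main} with $R=\frac1{2\tau}\|\cdot\|_X^2+A_kR_f$, using
$\frac1{2\tau}\|t\|^2\le13n^2D/(r-1)$ and $\lambda=2-r\le e^{-(r-1)}$. The proof for $P_k$ is the same.
\end{proof}

\section{Duality mappings that are hard to invert}\label{sec:lower}
Where $R$ is twice differentiable, \eqref{eq:models} places its Hessian between $r-1$ and $q-1$ times the matrix
$\operatorname{diag}(\rho_i/t_i)$. So $\kappa$ is a condition number, and one might hope for a method with
$O(\sqrt\kappa\log(n/\varepsilon))$ steps. We show that no deterministic method of this kind exists.

An \emph{algorithm with $N$ queries} knows $n,r,q$, evaluates $J$ at $N$ adaptively chosen points of $\Rset^n$,
and returns a point $\hat x$. Its other computations are unrestricted. Each query also reveals
$\|x\|^2=\langle x,J(x)\rangle$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $1<r\le2\le q<\infty$,
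$\kappa=\frac{q-1}{r-1}\ge5000$ and $N\ge1$. Then there is a dimension $n\le\kappa^{C(1+N/\kappa)}$ such that for
every deterministic algorithm with $N$ queries there is a norm of class $(r,q)$ on $\Rset^n$, with $\|e_i\|=1$
for all $i$, for which $G(x)=\frac12\|x\|^2-\langle x,\one\rangle$ satisfies
\[
G(\hat x)-\min G\ge\frac{|\min G|}{16\kappa n}.
\]
\end{theorem}

The norms are built as follows. Put $\vartheta:=r/q<1$. For a finite nonempty set $\cW\subset(0,\infty)^n$ let
\begin{equation}\label{eq:normW}
\|x\|_\cW^r:=\max_{w\in\conv\cW}\sum_iw_i^{1-\vartheta}|x_i|^r.
\end{equation}

\begin{lemma}\label{lem:W}
The norm $\|\cdot\|_\cW$ is of class $(r,q)$. A point $w\in\conv\cW$ attains the maximum in \eqref{eq:normW} if
and only if $z:=w^{-\vartheta}|x|^r$ satisfies
\begin{equation}\label{eq:opt}
\langle w'-w,z\rangle\le0\qquad\text{for all }w'\in\cW.
\end{equation}
In this case $J(x)=\|x\|_\cW^{2-r}\,w^{1-\vartheta}|x|^{r-1}\sign x$.
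\end{lemma}
\begin{proof}
Condition \eqref{eq:opt} is the first-order condition of a concave maximization problem.
As a maximum of linear functions of $|x|^r$, \eqref{eq:normW} satisfies the first inequality in
\eqref{eq:class}. Let $x$ have no zero component and let $w,z$ be as in \eqref{eq:opt}. For $w'\in\conv\cW$ and any $y$,
H\"older's inequality gives
\[
\sum_i(w_i')^{1-\vartheta}|y_i|^r\le\langle w',z\rangle^{1-\vartheta}
\Big(\sum_iz_i^{1-1/\vartheta}|y_i|^q\Big)^{\vartheta}.
\]
Hence $\|y\|_\cW^q\le\langle w,z\rangle^{1/\vartheta-1}\sum_iz_i^{1-1/\vartheta}|y_i|^q$, with equality at $y=x$.
So $u\mapsto\|u^{1/q}\|_\cW^q$ has a touching linear majorant at every interior point of the orthant. It is therefore
concave and, being homogeneous, superadditive. The formula for $J$ follows because
$\sum_iw_i^{1-\vartheta}|y_i|^r$ is a differentiable minorant of $\|y\|_\cW^r$ that touches it at $x$.
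\end{proof}

In the proof below, the solution is large on hidden index sets $E_1,E_2,\dots$. Finding $E_k$ takes of order $q$
queries and cannot begin before $E_{k-1}$ has been found. The sizes of the sets shrink only by a factor
$\kappa^{O(r-1)}$ at each stage.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: parameters.} Let $s:=q/r$ and
\begin{gather*}
Q:=\max\{1,\lfloor s/4\rfloor\},\qquad a:=\kappa^{14},\qquad\omega:=a^{-(r-1)/(1-\vartheta)},\\
\Delta:=(6Q/\omega)^{1/(s-Q)},\qquad\Lambda:=Q\Delta^Q,\qquad\eta:=1+16(1/\omega-1).
\end{gather*}
If $s\ge8$, then $Q/(s-Q)\le\frac13$ and $1/(1-\vartheta)\le\frac87$.
If $s<8$, then $Q=1$, $q<16$ and $r-1\le15/\kappa\le\frac1{12}$. Hence $s\ge\frac32$, $Q/(s-Q)\le2$ and
$1/(1-\vartheta)\le3$. In both cases $\omega^{-Q/(s-Q)}\le a^{1/2}$. Also $1-\omega\ge(r-1)/2\ge1/(2\kappa)$.
It follows that
\begin{equation}\label{eq:params}
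\frac q{16}\le Q\le\kappa,\qquad\Lambda\le36\kappa^9,\qquad
\frac1\omega\le\kappa^{42(r-1)},\qquad1+\frac8\kappa\le\eta\le\omega^{-16}.
\end{equation}
Let $K:=\lceil(N+1)/Q\rceil$ and, for $1\le k\le K$,
\[
m_k:=\lceil\eta^{K-k}\rceil,\qquad n:=\Big\lceil\frac{6\Lambda a}{\omega}\sum_{l=1}^Km_l\Big\rceil,\qquad
o_k:=\frac{a\,\eta^{K-k}}{16n}\le1.
\]
Then $m_K=1$ and
\begin{equation}\label{eq:tail}
\sum_{l>k}m_l\le\frac{2m_k}{\eta-1}=\frac{\omega\,m_k}{8(1-\omega)}.
\end{equation}
Since $K(r-1)\le1+16N/\kappa$, the bound on $n$ follows from \eqref{eq:params}.
Finally let $\Lambda_{Q+1}:=0$ and $\Lambda_j:=\Delta(\Lambda_{j+1}+1)$. As $\Delta\ge1$,
\begin{equation}\label{eq:Lambda}
\Lambda\ge\Lambda_j\ge\Delta(\Lambda_{j'}+j'-j)\qquad\text{for }1\le j<j'\le Q+1.
\end{equation}

\emph{Step 2: the oracle.} We may assume that $KQ-1$ queries are made, and we treat $\hat x$ as one more query.
Number the queries lexicographically by pairs $(k,j)$ with phase $1\le k\le K$ and step $1\le j\le Q$.

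Initially $\cW$ consists of the vectors $v^1,\dots,v^n$, where $v^i$ equals $3\Lambda$ at $i$ and $\omega/2$
elsewhere. All vectors added later have components in $[\omega/2,3\Lambda]$. Thus
$\|e_i\|_\cW^r=(3\Lambda)^{1-\vartheta}$ for all $i$ at all times. Dividing the norm by a known constant changes
neither the information in a query nor the attainable relative error, so we work with $\|\cdot\|_\cW$ itself.

At the start of phase $k$ we choose a set $S_k$ of $(Q+1)m_k$ indices outside $S_1\cup\dots\cup S_{k-1}$, as
specified in Step 3, and split it into $Q+1$ blocks of size $m_k$. Given the query $x$ with number $(k,j)$, we
mark a block $B_{k,j}$ that maximizes $\sum_{i\in B}|x_i|^r$ among the unmarked blocks $B$ of this phase. Let
$U_{k,j}$ be the union of the $Q+1-j$ blocks that remain unmarked, and let $E_k:=U_{k,Q}$. We add to $\cW$ the
vector
\[
w^{k,j}:=(1+o_k)\one-(1-\omega)\one_{E_1\cup\dots\cup E_{k-1}}
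-\Big(1-\frac\omega2\Big)\one_{U_{k,j}}+\Lambda_j\one_{B_{k,j}}
\]
and answer with the duality mapping of the current norm $\|\cdot\|_\cW$. We fix a maximizer for this query and
call the corresponding vector in Lemma \ref{lem:W} $z^{k,j}$. After the last query we add
\[
w^\infty:=\one-(1-\omega)\one_{E_1\cup\dots\cup E_K}.
\]

\emph{Step 3: choice of the sets.} Write $z(S)=\sum_{i\in S}z_i$. We claim that $S_l$ can be chosen such that
\begin{equation}\label{eq:fresh}
\Lambda\,z^{k,j}(S_l)\le(o_k-o_{k+1})\langle\one,z^{k,j}\rangle\qquad\text{for all }k<l,\ j\le Q.
\end{equation}
Let $\pi$ be the sum of the vectors $z^{k,j}/\big((o_k-o_{k+1})\langle\one,z^{k,j}\rangle\big)$ over all $k<l$
and $j\le Q$ with $z^{k,j}\ne0$. Then
\[
\langle\one,\pi\rangle\le\frac{16nQ}{a}\,\frac{\eta}{(\eta-1)^2}\,\eta^{l-K}
\le\frac{16nQ\kappa^2}{a}\,\eta^{l-K}.
\]
All phases together use at most $n/2$ indices. Let $S_l$ consist of the $(Q+1)m_l\le4Q\eta^{K-l}$ unused indices
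at which $\pi$ is smallest. Then $\pi(S_l)\le128Q^2\kappa^2/a\le128\kappa^{-10}\le1/\Lambda$, by
\eqref{eq:params} and $\kappa\ge5000$. This implies \eqref{eq:fresh}.

\emph{Step 4: the answers are those of the final norm.} Fix a query $(k,j)$ with maximizer $w$ and $z=z^{k,j}$.
By Lemma \ref{lem:W} we must verify \eqref{eq:opt} for each $w'$ added later. Since
$\langle w^{k,j}-w,z\rangle\le0$, it suffices to show that $\langle w'-w^{k,j},z\rangle\le0$.

The components of $w^{-\vartheta}$ differ by at most the factor $(6\Lambda/\omega)^\vartheta=\Delta$. By the
choice of $B_{k,j}$, every block $B\subset U_{k,j}$ therefore satisfies $z(B)\le\Delta z(B_{k,j})$.
For $w'=w^{k,j'}$ with $j'>j$, \eqref{eq:Lambda} gives
\[
\langle w'-w^{k,j},z\rangle\le\big(\Delta(j'-j)+\Delta\Lambda_{j'}-\Lambda_j\big)z(B_{k,j})\le0.
\]
For $w'=w^{l,j'}$ with $l>k$ we have, componentwise,
\[
w'-w^{k,j}\le\big[\Lambda\one_{S_l}-(o_k-o_{k+1})\one\big]+\big[\one_{U_{k,j}}-\Lambda_j\one_{B_{k,j}}\big].
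\]
Both brackets have a nonpositive inner product with $z$. For the first this is \eqref{eq:fresh}, and for the
second it is \eqref{eq:Lambda} with $j'=Q+1$. For $w'=w^\infty$ the second bracket alone is an upper bound.

\emph{Step 5: the solution.} From now on $\cW$ is the final set and $\|\cdot\|=\|\cdot\|_\cW$. Let $x^*$ equal
$a$ on $E_1\cup\dots\cup E_K$ and $1$ elsewhere, and put $M:=\langle\one,x^*\rangle\in[n,2n]$.
By the definition of $\omega$,
\begin{equation}\label{eq:star}
(w^\infty)^{1-\vartheta}(x^*)^{r-1}=\one.
\end{equation}
Hence $z^*:=(w^\infty)^{-\vartheta}(x^*)^r$ equals $a/\omega$ on the sets $E_k$ and $1$ elsewhere. It satisfies
$\langle\one,z^*\rangle\le2n$ and $\langle w^\infty,z^*\rangle=M$. Using \eqref{eq:tail} we find
\begin{align*}
\langle w^{k,j}-w^\infty,z^*\rangle
&\le2no_k+(1-\omega)\frac a\omega\sum_{l>k}m_l-\frac{am_k}2+\Lambda m_k
\le\Big(\Lambda-\frac a4\Big)m_k\le0,\\
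\langle v^i,z^*\rangle&\le\frac\omega2\langle\one,z^*\rangle+\frac{3\Lambda a}\omega
\le\frac M2+\frac n2\le M.
\end{align*}
So $w^\infty$ is a maximizer for $x^*$. By \eqref{eq:star}, $\|x^*\|^r=M$ and $J(x^*)$ is a positive multiple of
$\one$. Consequently $\|\one\|_*=M/\|x^*\|$ and $\min G=-M^2/(2\|x^*\|^2)$.

\emph{Step 6: the error.} Suppose that $G(\hat x)\le(1-\varepsilon)\min G$ with $0\le\varepsilon<1$. Then
$\langle\one,\hat x\rangle>0$ and $G(\hat x)\ge-\langle\one,\hat x\rangle^2/(2\|\hat x\|^2)$.
Let $y$ be the multiple of $|\hat x|$ with $y\ge0$ and $\|y\|=\|x^*\|$. It follows that
$\sum_iy_i\ge(1-\varepsilon)M$. Taking $w=w^\infty$ in \eqref{eq:normW} and using \eqref{eq:star} gives
$\sum_ix_i^*(y_i/x_i^*)^r\le M$. With $h(t):=(t^r-1)/r-(t-1)\ge0$ we obtain
\[
\sum_ix_i^*\,h(y_i/x_i^*)\le\varepsilon M.
\]
Since $m_K=1$, we have $E_K=\{i\}$ and $B_{K,Q}=\{i'\}$ with $x_i^*=a$ and $x_{i'}^*=1$. The last block was
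marked in response to $\hat x$, so $y_{i'}\ge y_i$. Thus $y_{i'}/x_{i'}^*\ge2$ or $y_i/x_i^*\le\frac12$.
From $h''(t)=(r-1)t^{r-2}$ we see that $h\ge(r-1)/8$ outside $(\frac12,2)$. Therefore
$\varepsilon\ge(r-1)/(8M)\ge1/(16\kappa n)$.
\end{proof}

\begin{remark}
Let $\kappa\ge5000$ and $\varepsilon\le\kappa^{-C'}$ with a sufficiently large absolute constant $C'$. Consider
norms of class $(r,q)$ with $\|e_i\|=1$ in dimensions $n\le1/\varepsilon$. By Theorem \ref{thm:lower} and
Corollary \ref{cor:inverse}, the deterministic worst-case number of queries needed to invert $J$ with relative
objective error $\varepsilon$ lies between constant multiples of
\[
\frac{\kappa}{\log\kappa}\log\frac1\varepsilon\qquad\text{and}\qquad\kappa\log\frac1\varepsilon.
\]
We do not know which of the two is the true order, nor whether randomization helps.

Taking $N=\lceil\kappa\rceil$ and letting $\kappa\to\infty$ shows that neither hypothesis in \eqref{eq:class}
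can be dropped. For lattice norms known only to be $2$-concave, or only to be $2$-convex, no deterministic
algorithm has a query bound polynomial in $\log(n/\varepsilon)$.
\end{remark}

\section{Examples}\label{sec:ex}
By Minkowski's inequality and its reverse, a weighted $l^s$ seminorm satisfies \eqref{eq:class} whenever
$r\le s\le q$. By monotonicity, \eqref{eq:class} is inherited by $x\mapsto N(N_1(x),\dots,N_l(x))$ from the
lattice seminorms $N,N_1,\dots,N_l$. Hence every nested mixed norm with exponents in $[r,q]$ is of class $(r,q)$,
whatever its depth, its weights and the overlap of its groups.

The same holds for the Luxemburg norm of a modular $\sum_iw_i|x_i|^{s_i}$ with $w_i>0$ and $s_i\in[r,q]$.
Indeed, $\{\|x\|\le1\}$ is convex in the variable $|x|^r$, and $\{\|x\|\ge1\}$ is convex in the variable $|x|^q$.

\begin{example}[Different norms in the penalty and in the algorithm]
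Let $f=\frac\alpha2\|\cdot\|_Z^2$ with $Z\ne X$, the case that leads to a nonlinear system in \cite{HH}.
If both norms are of class $(r,q)$ with $1<r\le2\le q$, then Theorem \ref{thm:main} applies to
$R=\frac12\|\cdot\|_X^2+\frac{\tau\alpha}2\|\cdot\|_Z^2$. The rate $1-1/\kappa$ depends neither on $\tau\alpha$
nor on the equivalence constants of the two norms. Box constraints and $l^1$ terms can be put into the
$\varphi_i$. A data term $g=\frac12\|\cdot-y_0\|_W^2$ is covered in the same way if $W^*$ and $Y^*$ are of class
$(r,q)$, since $g^*=\frac12\|\cdot\|_{W^*}^2+\langle y_0,\cdot\rangle$.
\end{example}

\begin{example}[Sobolev spaces and wavelet sparsity]
Let $x_\nu$ be the coefficients of a periodic function in a sufficiently regular orthonormal wavelet basis, with
dyadic cubes $Q_\nu$ of level $j_\nu$. For $1<r\le2$ the norm
\[
\|x\|=\Big\|\Big(\sum_\nu4^{j_\nu}|Q_\nu|^{-1}x_\nu^2\,\one_{Q_\nu}\Big)^{1/2}\Big\|_{L^r}
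\]
is equivalent to that of $H^{1,r}$ \cite{Meyer}, and it is of class $(r,2)$. After truncation at a finest level
with $n$ coefficients, two sweeps through the dyadic tree evaluate $J$ in $O(n)$ operations. So the resolvent of
any separable convex penalty on the coefficients is computed at the rate $2-r$, with $O(n)$ operations and $n$
scalar proximal maps per step. For the exponent $r=1.1$ used for phase retrieval in \cite{HH}, the bound
\eqref{eq:rate} gains a decimal digit every $22$ steps, on every grid.
\end{example}

\begin{example}[Euclidean proximal maps]
Let $\varphi_i(s)=\frac12(s-y_i)^2$. The minimizer satisfies $|\bar x|\le|y|$, so $x^0=y$ is admissible in
\eqref{eq:rate}. For every $R\in\cR(r,q)$ with $q>1$ we get
\[
\tfrac12\|x^k-\bar x\|_{l^2}^2\le\min\Big\{\Big(\frac{q-r}{q-1}\Big)^k,\frac{q-1}k\Big\}R(y),
\]
a bound in which the dimension does not appear. The overlapping group lasso penalty
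$R(x)=\sum_B\alpha_B\|x\one_B\|_{l^2}$, with $\alpha_B>0$ and groups covering all indices, lies in $\cR(1,2)$.
For it, Algorithm \ref{alg:rw} is the shrinkage iteration of \cite{CS}, and its objective error is at most
$R(y)/k$ for every pattern of overlaps.
\end{example}

\begin{thebibliography}{99}\small
\bibitem{AKPS} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{Proc.\ SODA}, 2019.
\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. Preprint, 2026 (cited from memory).
\bibitem{BJMO} F.~Bach, R.~Jenatton, J.~Mairal, and G.~Obozinski. Optimization with sparsity-inducing penalties. \emph{Found.\ Trends Mach.\ Learn.}, 4, 2012.
\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent.\ Math.}, 115, 1994.
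\bibitem{Bredies} K.~Bredies. A forward-backward splitting algorithm for the minimization of non-smooth convex functionals in Banach space. \emph{Inverse Problems}, 25, 2009.
\bibitem{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J.\ Math.\ Imaging Vision}, 40, 2011.
\bibitem{CP16} A.~Chambolle and T.~Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Math.\ Program.}, 159, 2016.
\bibitem{CS} P.-Y. Chen and I.~W. Selesnick. Translation-invariant shrinkage/thresholding of group sparse signals. \emph{Signal Process.}, 94, 2014.
\bibitem{CCT} Y.~K. Cheung, R.~Cole, and Y.~Tao. Dynamics of distributed updating in Fisher markets. In \emph{Proc.\ ACM EC}, 2018.
\bibitem{CohenPeng} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{Proc.\ STOC}, 2015.
\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statist.\ Decisions}, Suppl.~1, 1984.
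\bibitem{DDFG} I.~Daubechies, R.~DeVore, M.~Fornasier, and C.~S. G\"unt\"urk. Iteratively reweighted least squares minimization for sparse recovery. \emph{Comm.\ Pure Appl.\ Math.}, 63, 2010.
\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math.\ Program.}, 194, 2022.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J.\ Complexity}, 31, 2015.
\bibitem{HH} T.~Hohage and C.~Homann. A generalization of the Chambolle-Pock algorithm to Banach spaces with applications to inverse problems. arXiv:1412.0126, 2014.
\bibitem{KMS} C.~K\"ummerle, C.~Mayrink Verdun, and D.~St\"oger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In \emph{Proc.\ NeurIPS}, 2021.
\bibitem{LCE} M.~Lazzaretti, L.~Calatroni, and C.~Estatico. Modular-proximal gradient algorithms in variable exponent Lebesgue spaces. \emph{SIAM J.\ Sci.\ Comput.}, 44, 2022.
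\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II: Function Spaces}. Springer, 1979.
\bibitem{LFN} H.~Lu, R.~M. Freund, and Yu.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J.\ Optim.}, 28, 2018.
\bibitem{Meyer} Y.~Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{MBR} D.-E. Mirciu, M.~Benning, and E.~Resmerita. Primal-dual methods and acceleration for Morozov and equality constrained regularization. arXiv:2608.27106, 2026.
\bibitem{NN} A.~Nemirovski and Yu.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput.\ Math.\ Math.\ Phys.}, 25, 1985.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pisier} G.~Pisier. Some applications of the complex interpolation method to Banach lattices. \emph{J.\ Anal.\ Math.}, 35, 1979.
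\bibitem{SKHK} T.~Schuster, B.~Kaltenbacher, B.~Hofmann, and K.~S. Kazimierski. \emph{Regularization Methods in Banach Spaces}. De Gruyter, 2012.
\bibitem{SWD} C.~Song, S.~J. Wright, and J.~Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. In \emph{Proc.\ ICML}, 2021.
\end{thebibliography}

\end{document}
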